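\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Rn}{\mathcal{R}_n}
\newcommand{\ut}{\underline\tau}

\begin{document}

\title{Sharp Limits of Averaging and Extrapolation for Online Expectile Contrasts under Long Range Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
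\maketitle

\begin{abstract}
Under long memory, sample expectiles at different levels share one leading error, which cancels in their differences. Lee, Zummo and Wu recently showed that the last iterate of constant-step stochastic gradient descent (SGD) loses this cancellation. We determine how much of it can be recovered by tuning. For linear processes whose autocovariances decay with exponent $\alpha\in(0,1)$, the best worst-case mean squared error for a difference of two expectiles, over all deterministic learning-rate schedules and all weighted averages of the iterates, has exact order $n^{-1}+n^{-\alpha(2+\alpha)/(1+\alpha)}$. Averaged SGD therefore attains the root-$n$ rate if and only if $\alpha\ge(\sqrt5-1)/2$, while sample expectiles attain it for all $\alpha>1/2$. For Polyak--Ruppert averaging and its usual variants, the threshold is $2/3$. Signed combinations of $k$ constant-step runs have optimal exponent $\min\{1,\alpha(2k+\alpha)/(k+\alpha)\}$, so no fixed number of runs matches batch estimation when $\alpha\le1/2$.
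\end{abstract}

\section{Introduction}

The expectiles of \citet{NP87} describe a distribution through asymmetric least squares. The difference of two expectiles, called a contrast, measures dispersion. An example is the amount by which a tail expectile exceeds the mean. Contrasts behave in a special way under long memory. To first order, every sample expectile makes the same error as the sample mean, and this error disappears on subtraction.

\citet{LZW26} found that online estimation is different. For the last iterate of constant-step SGD, each level filters the common long-memory noise through an exponential kernel set by its own population curvature. When the curvatures differ, the contrast fluctuates as much as the individual estimates.

We ask how far this loss can be reduced. The standard remedies are to vary the learning rate, to average the iterates, and to extrapolate across several runs. Each of them helps, and each meets a barrier that we identify exactly. Table~\ref{tab:rates} summarizes the results.

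\begin{table}[h]
\centering
\caption{Worst-case mean squared error $n^{-\min(1,\rho)}$ for an expectile contrast. The three SGD rows have matching upper and lower bounds. The batch row is an upper bound for comparison.}
\label{tab:rates}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\textbf{Procedure} & \textbf{Exponent $\rho$} & \textbf{Root-$n$ range}\\ \hline
Nonincreasing rates, nondecreasing weights & $4\alpha/(2+\alpha)$ & $\alpha\ge2/3$\\
Any schedule, any weighted average & $\alpha(2+\alpha)/(1+\alpha)$ & $\alpha\ge(\sqrt5-1)/2$\\
$k$ constant-step runs, signed weights & $\alpha(2k+\alpha)/(k+\alpha)$ & $\alpha\ge(\sqrt{4k^2+1}-2k+1)/2$\\
Batch expectiles & any $\rho<2\alpha$ & $\alpha>1/2$
\end{tabular}
\end{table}

\paragraph{Related work.}
\emph{Averaging and extrapolation.}
With independent data and a smooth risk, averaged SGD is as efficient as the batch estimator \citep{Ruppert88,PJ92}, and many other weightings keep the root-$n$ rate \citep{WZW23}. Constant steps leave a bias that Richardson--Romberg extrapolation reduces, under independent \citep{DDB20} and Markovian \citep{HZCX24} noise. \citet{LLW26} split the bias of quantile SGD under finite memory into an interaction term and a curvature term, and a split of the same kind appears in Section~\ref{sec:fixed}. \citet{SL26} optimize over averaging weights for quadratic objectives with independent noise and prescribed learning rates.

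\emph{Long-memory data.}
The cancellation for batch estimators comes from the reduction principle \citep{DT89,HH97,KS97}. Stochastic approximation with long-range dependent noise is studied by \citet{AB12} and \citet{KSa15}, and \citet{CYOB26} bound the mean squared error of the last iterate by $O(n^{-\alpha})$. These results and those of \citet{LZW26}, the closest work, describe the first-order error. Our exponents concern what remains once that error has cancelled. We know of no earlier lower bound under long memory that covers all schedules and weights. From \citet{LZW26} we borrow the stationary solution, the bound on crossings of the kink, and the use of summation by parts with random transition weights.

\paragraph{Our contributions.}
\begin{enumerate}
\item We find the optimal rate over all deterministic schedules and weighted averages, for any two levels (Theorem~\ref{thm:main}). The levels may be tuned separately, and no regularity of the schedules is assumed. The customary monotone tunings have a strictly smaller exponent when $\alpha<2/3$ (Theorem~\ref{thm:monotone}).
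\item We find the optimal rate for signed combinations of $k$ constant-step runs (Theorem~\ref{thm:multi}).
\item For constant steps, we show that the single-run barriers already hold at one fixed Gaussian ARFIMA process (Theorem~\ref{thm:fixed}).
\end{enumerate}

\paragraph{Notation.}
The $L^p$ norm of a random variable is $\|\cdot\|_p$, and the $\ell^p$ norm of a sequence is $|\cdot|_p$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the levels and on the parameters $\alpha,M,k,B,\rho$ and taper introduced below. They never depend on $n$, the learning rates, or the weights over which we optimize. All statements are for sufficiently large $n$.

\section{Expectile Contrasts under Long Memory}

\subsection{Input class and target}

Fix $\beta\in(1/2,1)$ and $M\ge2$, and put $\alpha:=2\beta-1$. Let $\cP$ be the class of inputs satisfying the following condition. Their autocovariances at lag $h$ are $O(h^{-\alpha})$.

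\begin{assumption}[Linear input]
$X_t=\sum_{j\ge0}c_j\varepsilon_{t-j}$, where $c_0\ge1/M$ and $|c_j|\le M(1+j)^{-\beta}$. The $\varepsilon_t$ are i.i.d.\ with mean zero, variance one, $\|\varepsilon_0\|_6\le M$, and a continuous density bounded by $M$.
\end{assumption}

Write $\F_t:=\sigma(\varepsilon_s:s\le t)$. The conditional density of $X_t$ given $\F_{t-1}$ is at most $M^2$. The score at level $\tau$ is
\[
g_\tau(u):=\bigl(\tau\1(u\le0)+(1-\tau)\1(u>0)\bigr)u .
\]
The expectile $\theta^*_\tau$ is the root of $\theta\mapsto\E g_\tau(\theta-X_0)$, and the curvature is
\[
A_\tau:=\E g_\tau'(\theta^*_\tau-X_0)=\tau+(1-2\tau)\Prob(X_0<\theta^*_\tau).
\]
Fix $0<\tau_1<\tau_2<1$ and abbreviate $g_i,\theta_i^*,A_i$. The target is $\Delta:=\theta_2^*-\theta_1^*$. Put $\ut:=\min(\tau_1,1-\tau_2)$, so that all slopes of $g_1$ and $g_2$ lie in $[\ut,1-\ut]$. Let $z_1<z_2$ be the expectiles of $\N(0,1)$ at the two levels. Note that $z_i=0$ exactly when $\tau_i=1/2$.

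\subsection{SGD recursion and risk}

A \emph{run} at level $\tau$ with deterministic learning rates $\gamma_t\in[0,1]$ is the sequence
\begin{equation}\label{eq:sgd}
\theta_t=\theta_{t-1}-\gamma_tg_\tau(\theta_{t-1}-X_t),\qquad1\le t\le n.
\end{equation}
The risk of an estimator $\hat\Delta$ is
\[
\Rn:=\sup\E(\hat\Delta-\Delta)^2,
\]
where the supremum is over inputs in $\cP$ and over initial values in $[-1,1]$ for the runs that $\hat\Delta$ uses.

\begin{remark}
Inputs in $\cP$ with $c_j\sim j^{-\beta}$ satisfy Assumption~4.1 of \citet{LZW26}, and restricting the supremum to them does not change $\Rn$ for any SGD estimator. Indeed, replacing $c_j$ by $(1+j)^{-\beta}$ for $j>J$ changes each $X_t$ by $o(1)$ in $L^2$ as $J\to\infty$, and both the iterates and the target are Lipschitz in the input.
\end{remark}

The following benchmark is a routine consequence of the reduction principle. Appendix~\ref{app:batch} gives a proof for completeness.

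\begin{proposition}[Batch benchmark]\label{prop:batch}
For every $\rho<2\alpha$, the difference of the two sample expectiles has $\Rn\lesssim n^{-\min(1,\rho)}$. Every estimator has $\Rn\gtrsim n^{-1}$.
\end{proposition}

\section{Averaging a Single Run}

An \emph{averaged procedure} uses one run at each level and returns
\[
\hat\Delta=\bar\theta^{(2)}-\bar\theta^{(1)},\qquad\bar\theta^{(i)}:=\sum_{t=0}^nw_t^{(i)}\theta_t^{(i)},
\]
where each $w^{(i)}$ is a deterministic probability vector. The schedules and weights may depend on $n$, on $\alpha$, and on the level. The procedure is \emph{monotone} if the learning rates are nonincreasing and the weights are nondecreasing in $t$. This class includes the last iterate, Polyak--Ruppert averaging, suffix averaging, and polynomially increasing weights.

\subsection{Tracking bias and lag variance}

Define the clock of a run by $\Gamma_t:=\gamma_1+\dots+\gamma_t$, and put $\Gamma_{s,t}:=\Gamma_t-\Gamma_s$. The \emph{concentration} of the run is the largest weight placed on one unit of clock time,
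\[
\max_{x\in\R}\ \sum_{t:\,x\le\Gamma_t\le x+1}w_t .
\]
Let $m$ be the largest concentration among the runs with $\tau_i\ne1/2$, which we call nonlinear. Then $1/(n+1)\le m\le1$. The last iterate has $m=1$, and a uniform average with constant rate $\gamma\ge1/n$ has $m\asymp1/(n\gamma)$. This one number controls two opposing errors.

\begin{proposition}[Tracking bias]\label{prop:bias}
There is $m_0>0$ such that every averaged procedure with $m\le m_0$ has $\Rn\gtrsim(nm)^{-2\alpha}$.
\end{proposition}

\begin{proposition}[Lag variance]\label{prop:variance}
Every averaged procedure has $\Rn\gtrsim m^2n^{-\alpha}$. Every monotone procedure has $\Rn\gtrsim m^2(nm)^{-\alpha}$.
\end{proposition}

The proofs are in Appendix~\ref{app:single}. Informally, when $m$ is small the iterates follow the slow components of the input. They then measure dispersion around a moving level and miss the dispersion of that level itself. When $m$ is large the iterates lag behind a trend, by an amount that depends on the unknown curvature, so the two lags do not cancel. In particular, the last iterate has $\Rn\gtrsim n^{-\alpha}$ under every schedule.

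Both errors are attained with a constant rate. Call the weights \emph{flat} if they are uniform on $n/2\le t\le n$. Call them \emph{tapered} if $w_t$ is proportional to $\chi(t/n)$, where $\chi\ge0$ is a fixed nonzero smooth function with compact support in $(1/2,1)$.

\begin{proposition}[Constant-step averages]\label{prop:upper}
Let $\rho<2\alpha$, and use the same constant rate $\gamma\in[(\log n)^2/n,1]$ and the same weights at both levels. Then
\[
\Rn\lesssim n^{-\min(1,\rho)}+\gamma^{2\alpha}+\begin{cases}\gamma^\alpha(n\gamma)^{-2}&\text{for flat weights},\\ n^{-\alpha}(n\gamma)^{-2}&\text{for tapered weights}.\end{cases}
\]
\end{proposition}

The proof is in Appendix~\ref{app:upper}.

\subsection{The optimal rates}

For $k\ge1$, set
\[
\rho_k:=\frac{\alpha(2k+\alpha)}{k+\alpha}\in(\alpha,2\alpha).
\]

\begin{theorem}[All schedules and all averages]\label{thm:main}
The infimum of $\Rn$ over all averaged procedures is of exact order
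\[
n^{-\min(1,\rho_1)},\qquad\rho_1=\frac{\alpha(2+\alpha)}{1+\alpha}.
\]
In particular, it is $O(n^{-1})$ if and only if $\alpha\ge(\sqrt5-1)/2$.
\end{theorem}

\begin{theorem}[Monotone procedures]\label{thm:monotone}
The infimum of $\Rn$ over monotone procedures is of exact order $n^{-\min\{1,4\alpha/(2+\alpha)\}}$. It is $O(n^{-1})$ if and only if $\alpha\ge2/3$.
\end{theorem}

\begin{proof}[Proof of both theorems]
The bound $\Rn\gtrsim n^{-1}$ is in Proposition~\ref{prop:batch}. If $m>m_0$, Proposition~\ref{prop:variance} gives $\Rn\gtrsim n^{-\alpha}$, which is stronger than either claim. Otherwise, with $L:=nm$, Propositions~\ref{prop:bias} and~\ref{prop:variance} give
\begin{align*}
\Rn&\gtrsim L^{-2\alpha}+L^2n^{-2-\alpha}\ge n^{-\rho_1}&&\text{in general},\\
\Rn&\gtrsim L^{-2\alpha}+L^{2-\alpha}n^{-2}\ge n^{-4\alpha/(2+\alpha)}&&\text{in the monotone case}.
\end{align*}
For the upper bounds, apply Proposition~\ref{prop:upper} with $\rho=\rho_1\ge4\alpha/(2+\alpha)$. Take tapered weights with $\gamma=n^{-(2+\alpha)/(2+2\alpha)}$, or flat weights with $\gamma=n^{-2/(2+\alpha)}$. Finally, $\rho_1\ge1$ is equivalent to $\alpha^2+\alpha\ge1$.
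\end{proof}

\begin{remark}[Unknown memory]
By Proposition~\ref{prop:upper}, tapered weights with $\gamma=n^{-a}$ give the root-$n$ rate whenever $1/(2\alpha)\le a\le\beta$. The single exponent $a=(1+\sqrt5)/4$ therefore works on the whole range $\alpha\ge(\sqrt5-1)/2$ where that rate is possible.
\end{remark}

\section{Extrapolation across Runs}

Fix $k\ge1$ and $B\ge2^k$. A \emph{$k$-run procedure} uses $k$ runs at each level, with arbitrary constant rates $\gamma^{(i,q)}\in[(\log n)^2/n,1]$. It returns $\hat\Delta=\bar\theta^{(2)}-\bar\theta^{(1)}$, where
\[
\bar\theta^{(i)}:=\sum_{q=1}^k\sum_{n/2\le t\le n}w_t^{(i,q)}\theta_t^{(i,q)},\qquad\sum_{q,t}|w_t^{(i,q)}|\le B.
\]
The weights are deterministic and may have either sign. The lower limit on the rates makes the first half of the sample a sufficient burn-in.

\begin{theorem}[Extrapolation hierarchy]\label{thm:multi}
The infimum of $\Rn$ over $k$-run procedures is of exact order $n^{-\min(1,\rho_k)}$. It is attained, up to a constant, by combining tapered averages of runs with rates $\gamma/q$, $q=1,\dots,k$, with coefficients $(-1)^{q-1}\binom kq$, where $\gamma=n^{-\rho_k/(2\alpha)}$.
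\end{theorem}

The upper bound is proved in Appendix~\ref{app:upper} and the lower bound in Appendix~\ref{app:multi}. The usual Richardson--Romberg coefficients remove powers of $\gamma$ from the bias. The coefficients here remove powers of $1/\gamma$ from the lag.

The root-$n$ thresholds in Table~\ref{tab:rates} are about $0.618$, $0.562$ and $0.541$ for $k=1,2,3$, and they decrease to the batch threshold $1/2$. Since $\rho_k<2\alpha$, every fixed $k$ is polynomially worse than batch estimation when $\alpha\le1/2$.

\section{A Fixed Gaussian Input}\label{sec:fixed}

The preceding lower bounds are worst-case statements. For constant steps, the single-run exponents also appear without a supremum. In this section $X$ is the Gaussian ARFIMA$(0,d,0)$ process with $d=1-\beta$, so that $\sum_jc_jx^j=(1-x)^{-d}$. It belongs to $\cP$ for a suitable $M$. Let $f$ be its marginal density, and let $\theta_t^\circ$ be the stationary solution of \eqref{eq:sgd} with constant rate $\gamma$.

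\begin{proposition}[Stationary bias]\label{prop:stationary-bias}
As $\gamma\downarrow0$, we have $\E(\theta_0^\circ-\theta_\tau^*)^2\asymp\gamma^\alpha$ and
\[
\E\theta_0^\circ-\theta_\tau^*=\frac{(1-2\tau)f(\theta_\tau^*)}{2A_\tau}\,\E(\theta_0^\circ-\theta_\tau^*)^2+o(\gamma^\alpha).
\]
\end{proposition}

\begin{theorem}[Lower bound at one process]\label{thm:fixed}
Let $\tau_1\le1/2\le\tau_2$ and $\tau_1+\tau_2\ne1$. There is $\gamma_0>0$ with the following property. Suppose both runs start in $[-1,1]$, use the same constant rate $\gamma\le\gamma_0$, and use the same probability weights, supported on $t\ge\log(1/\gamma)/(\ut\gamma)$. Then
\[
\E(\hat\Delta-\Delta)^2\gtrsim\gamma^{2\alpha}+n^{-\alpha}(n\gamma)^{-2}\ge n^{-\rho_1}.
\]
If the weights are nondecreasing, then $\E(\hat\Delta-\Delta)^2\gtrsim\gamma^{2\alpha}+\gamma^\alpha(n\gamma)^{-2}\ge n^{-4\alpha/(2+\alpha)}$.
\end{theorem}

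The proofs are in Appendix~\ref{app:fixed}. The contrast experiment of \citet{LZW26} has $d=1/4$ and levels $0.5$ and $0.9$. For that process, the best mean squared error among the tunings in Theorem~\ref{thm:fixed} has order $n^{-5/6}$, and order $n^{-4/5}$ for nondecreasing weights. Two-run extrapolation achieves $n^{-9/10}$, and the batch contrast achieves $n^{-1+o(1)}$.

\section{Conclusion}

Averaging and extrapolation restore the first-order cancellation that the last iterate loses. Under strong memory, however, the conflict between tracking and lag leaves a polynomial gap to batch estimation, and we have determined the exact rates on the SGD side of this gap.

The lower bounds apply to deterministic tunings of recursion~\eqref{eq:sgd}. They do not cover momentum, or methods that estimate the curvature from the data. We also leave open whether Theorem~\ref{thm:multi} remains true when signed weights are combined with arbitrary time-varying schedules.

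\appendix
\section*{Appendix}

When one level is under discussion we drop its index and write
\[
U_t:=X_t-\theta^*,\qquad e_t:=\theta_t-\theta^*,\qquad\xi_t:=g(-U_t),\qquad\zeta_t:=g'(-U_t)-A .
\]
Let $P_tY:=\E[Y\mid\F_t]-\E[Y\mid\F_{t-1}]$. We use the coupling bound $\|P_0Y\|_p\le\|Y-Y'\|_p$, where $Y'$ is $Y$ with $\varepsilon_0$ replaced by an independent copy \citep[Theorem~1]{Wu05}.

\section{Proofs of Preliminary Bounds}

\subsection{Deterministic identities}

Since $g$ is linear on each side of zero,
\begin{equation}\label{eq:kink}
|g(u+y)-g(u)-g'(u)y|\le|y|\,\1(|u|\le|y|).
\end{equation}
For any slopes $b_r\in[\ut,1-\ut]$, the products $\widetilde K_{s,t}:=\prod_{r=s+1}^t(1-\gamma_rb_r)$ satisfy
\begin{equation}\label{eq:products}
e^{-\Gamma_{s,t}/\ut}\le\widetilde K_{s,t}\le e^{-\ut\Gamma_{s,t}},\qquad\widetilde K_{s,t}-\widetilde K_{s-1,t}=\gamma_sb_s\widetilde K_{s,t}.
\end{equation}
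We write $K_{s,t}$ for the product formed with the tangent slopes $a_r:=g'(\theta_{r-1}-X_r)$. The iterate $\theta_t$ is a continuous piecewise affine function of $(X_1,\dots,X_n)$. Its partial derivatives are, almost surely,
\begin{equation}\label{eq:derivative}
\partial_r\theta_t=\gamma_ra_rK_{r,t}=K_{r,t}-K_{r-1,t},\qquad1\le r\le t.
\end{equation}
Splitting the clock into unit intervals shows that, for fixed $c>0$, all $T\ge0$, and any run of concentration at most $m$,
\begin{equation}\label{eq:clock}
\sum_{s\le t}\gamma_se^{-c\Gamma_{s,t}}\lesssim1,\qquad\sum_{t\ge s:\,\Gamma_{s,t}\ge T}w_te^{-c\Gamma_{s,t}}\lesssim me^{-cT}.
\end{equation}

\subsection{Moment bounds}

The bounds in this subsection are uniform over $\cP$.

\begin{lemma}[Weighted sums]\label{lem:sums}
Let $v$ be a finitely supported deterministic sequence.
\begin{enumerate}
\item[(i)] If $Y_t$ is $\xi_t$, $\zeta_t$, or $\1(X_t\le x)-\Prob(X_t\le x)$, then $\|\sum_tv_tY_t\|_6\lesssim|v|_\infty^{\alpha/2}|v|_1^{1-\alpha/2}$, uniformly in $x$.
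\item[(ii)] $\|P_0(\xi_l+AX_l)\|_2\lesssim(1+l)^{-1/2-\alpha}$ for $l\ge0$. If $|v|_1\le1$, $|v|_\infty\lesssim1/n$ and $\rho<2\alpha$, then $\|\sum_tv_t(\xi_t+AX_t)\|_2^2\lesssim n^{-\min(1,\rho)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $l\ge1$, $\E[Y_l\mid\F_{l-1}]$ is a uniformly Lipschitz function of $X_l-c_0\varepsilon_l$. Hence $\|P_0Y_l\|_6\lesssim(1+l)^{-\beta}$, and this is clear for $l=0$. Burkholder's inequality gives
\[
\Bigl\|\sum_tv_tY_t\Bigr\|_6^2\lesssim\sum_j\Bigl(\sum_{t\ge j}|v_t|(1+t-j)^{-\beta}\Bigr)^2\lesssim\sum_{s,t}|v_s||v_t|(1+|t-s|)^{-\alpha}.
\]
Splitting the sum over $t$ at $|t-s|=|v|_1/|v|_\infty$ bounds the right side by $C|v|_\infty^\alpha|v|_1^{2-\alpha}$.

(ii) For $l\ge1$, let $T_l:=\E[X_l\mid\F_0]$ and $G_l(y):=\E g(\theta^*-y-(X_l-T_l))+Ay$. Then $\E[\xi_l+AX_l\mid\F_0]=G_l(T_l)$. The variable $X_l-T_l$ has density at most $M^2$, so $G_l'$ is uniformly Lipschitz. Also $\E G_l'(T_l)=0$, so $|G_l'(y)|\lesssim|y|+\E|T_l|$. The coupling bound gives
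\[
\|P_0G_l(T_l)\|_2\lesssim|c_l|\,\|T_l\|_4\lesssim l^{-\beta}l^{1/2-\beta}=l^{-1/2-\alpha}.
\]
If $\alpha>1/2$, these norms are summable, and the weighted sum has variance $O(|v|_2^2)=O(1/n)$. If $\alpha\le1/2$, we may assume $0<\rho<2\alpha\le1$. The norms are then $O(l^{-(1+\rho)/2})$, and the calculation in (i) applies in $L^2$ with $\rho$ in place of $\alpha$.
\end{proof}

\begin{lemma}[Localization]\label{lem:local}
If $\gamma_s\le\eta$ for $r<s\le t$, then $\|e_t\|_4\le e^{-\ut\Gamma_{r,t}}\|e_r\|_4+C\eta^{\alpha/2}$. In particular, $\|e_t\|_4\lesssim1$ for every run started in $[-1,1]$.
\end{lemma}

\begin{proof}
With secant slopes $b_s$, the recursion reads $e_s=(1-\gamma_sb_s)e_{s-1}-\gamma_s\xi_s$. Put $S_u:=\sum_{s=u}^t\gamma_s\xi_s$. Unrolling and summing by parts with \eqref{eq:products},
\[
e_t=\widetilde K_{r,t}(e_r-S_{r+1})-\sum_{u=r+1}^t\gamma_ub_u\widetilde K_{u,t}S_u .
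\]
Lemma~\ref{lem:sums} gives $\|S_u\|_4\lesssim\eta^{\alpha/2}(1+\Gamma_{u,t})$. Bound the products by \eqref{eq:products} and sum with \eqref{eq:clock}. For the last claim, take $r=0$ and $\eta=1$.
\end{proof}

\begin{lemma}[Tangent products]\label{lem:tangent}
If $\gamma_r\le\eta\le1$ and $\E|e_{r-1}|\le\eta'$ for $s<r\le t$, then
\[
\E|K_{s,t}-e^{-A\Gamma_{s,t}}|\lesssim(\eta^{\alpha/2}+\eta')e^{-\ut\Gamma_{s,t}/2}.
\]
The same holds with $\prod_{r=s+1}^t(1-\gamma_rA)$ in place of $e^{-A\Gamma_{s,t}}$.
\end{lemma}

\begin{proof}
The quantities compared are both at most $e^{-\ut\Gamma_{s,t}}$. Their difference is therefore at most $e^{-\ut\Gamma_{s,t}}$ times the difference of their logarithms. The latter is bounded by
\[
C\sum_r\gamma_r^2+\sum_r\gamma_r|a_r-g'(-U_r)|+\Bigl|\sum_r\gamma_r\zeta_r\Bigr|.
\]
Now $\E|a_r-g'(-U_r)|\le\Prob(|U_r|\le|e_{r-1}|)\lesssim\eta'$. With Lemma~\ref{lem:sums}, the display has expectation $O((\eta^{\alpha/2}+\eta')(1+\Gamma_{s,t}))$.
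\end{proof}

\begin{lemma}[Perturbed input]\label{lem:perturb}
Let $(Z_t)$ be centered, square integrable, and independent of the innovations. Let $\theta_t+D_t$ be the run driven by $X+Z$ with the same schedule, where $D_0$ is deterministic. Then, for some secant slopes $b_s$,
\begin{align}
D_t&=\widetilde K_{0,t}D_0+\sum_{s\le t}\gamma_sb_s\widetilde K_{s,t}Z_s,\label{eq:secant}\\
|\E D_t-D_0\E K_{0,t}|&\lesssim\sum_{s\le t}\gamma_se^{-\ut\Gamma_{s,t}}\E(D_{s-1}-Z_s)^2 .\label{eq:tangent}
\end{align}
The coefficients in \eqref{eq:secant} are nonnegative and sum to one.
\end{lemma}

\begin{proof}
Put $y_s:=D_{s-1}-Z_s$. Subtracting the recursions gives $D_s=D_{s-1}-\gamma_sb_sy_s$, which yields \eqref{eq:secant}. It also gives $D_s=D_{s-1}-\gamma_s(a_sy_s+R_s)$, where $|R_s|\le|y_s|\1(|X_s-\theta_{s-1}|\le|y_s|)$ by \eqref{eq:kink}. Conditioning on $\F_{s-1}$ and $Z$ shows that $\E|R_s|\lesssim\E y_s^2$. Unrolling,
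\[
D_t=K_{0,t}D_0+\sum_{s\le t}\gamma_sK_{s,t}(a_sZ_s-R_s).
\]
The factor $K_{s,t}a_s$ depends only on $X$, so the terms in $Z_s$ have mean zero.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:batch}}\label{app:batch}

Let $\hat e$ be the error of a sample expectile, let bars denote sample means, and put $\delta:=n^{-\alpha/2}$. Since $|\hat e|\le|\bar\xi|/\ut$, Lemma~\ref{lem:sums} gives $\|\hat e\|_6+\|\bar\zeta\|_6\lesssim\delta$. With $H(x):=n^{-1}\sum_t\1(|U_t|\le x)$, the estimating equation and \eqref{eq:kink} give
\[
|A\hat e+\bar\xi|\le|\hat e|\bigl(|\bar\zeta|+H(|\hat e|)\bigr).
\]
We have $\E H(x)\lesssim x$ and $\|H(x)-\E H(x)\|_6\lesssim\delta$. Hence $G:=\sup_{l\in\mathbb N}H(l\delta)/(l\delta)$ has $\E G^6\lesssim1+\sum_ll^{-6}$. Since $H(|\hat e|)\le G(|\hat e|+\delta)$, H\"older's inequality gives $\|A\hat e+\bar\xi\|_2\lesssim n^{-\alpha}$. By Lemma~\ref{lem:sums}(ii), $\|\hat e-\bar X\|_2^2\lesssim n^{-\min(1,\rho)}$ at both levels, and $\bar X$ cancels in the contrast.

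For the lower bound, compare i.i.d.\ centered normal samples with standard deviations $1$ and $1+n^{-1/2}$. Their Kullback--Leibler divergence is bounded, and their targets differ by $(z_2-z_1)n^{-1/2}$. Le Cam's two-point bound applies.\qed

\section{Proofs for a Single Run}\label{app:single}

\subsection{Proof of Proposition~\ref{prop:bias}}

\begin{lemma}[A slow component]\label{lem:slow}
For each $h\in(0,1/4]$ there are two inputs in $\cP$, with expectations $\E_0$ and $\E_1$, and a number $\varsigma\asymp h^\alpha$ with the following properties. Passing from the first input to the second adds $z_i\varsigma$ to $\theta_i^*$. Every run started at $0$ satisfies
\[
|\E_1\theta_t-\E_0\theta_t|\lesssim\varsigma\Bigl(e^{-\ut\Gamma_t/2}+h\sum_{u=0}^{t-1}e^{-\ut\Gamma_{u,t}/2}\Bigr),
\]
and the left side is zero at level $1/2$.
\end{lemma}

\begin{proof}
Let $X$ be i.i.d.\ $\N(0,1-h^\beta)$. Let $Z$ be an independent centered Gaussian sequence with
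\[
\E Z_rZ_s=\sigma^2(1-h)^{|s-r|},\qquad\sigma^2:=h^\beta+\frac{h^{2\beta}(1-h)^2}{1-(1-h)^2}\asymp h^\alpha .
\]
Comparing autocovariances shows that $X+Z$ has the law of the Gaussian linear process with $c_0=1$ and $c_j=h^\beta(1-h)^j\le j^{-\beta}$ for $j\ge1$. So $X$ and $X+Z$ both belong to $\cP$. Their standard deviations differ by a number $\varsigma\asymp\sigma^2$, which proves the claim about the targets.

Apply Lemma~\ref{lem:perturb} with $D_0=0$. By \eqref{eq:secant}, $D_{s-1}-Z_s$ is a convex combination of $-Z_s$ and the variables $Z_r-Z_s$, $r<s$. Also $\E(Z_r-Z_s)^2\le2\sigma^2h(s-r)$. Jensen's inequality and \eqref{eq:products} give
\[
\E(D_{s-1}-Z_s)^2\lesssim\sigma^2\Bigl(e^{-\ut\Gamma_s}+h\sum_{r<s}\gamma_re^{-\ut\Gamma_{r,s}}(s-r)\Bigr)\lesssim\sigma^2\Bigl(e^{-\ut\Gamma_s}+h\sum_{u<s}e^{-\ut\Gamma_{u,s}}\Bigr).
\]
In the last step we wrote $s-r=\sum_u\1(r\le u<s)$ and summed over $r$ by \eqref{eq:clock}. Substituting in \eqref{eq:tangent},
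\[
|\E D_t|\lesssim\sigma^2\Bigl(\Gamma_te^{-\ut\Gamma_t}+h\sum_{u<t}\Gamma_{u,t}e^{-\ut\Gamma_{u,t}}\Bigr),
\]
which implies the stated bound. At level $1/2$ the slopes in \eqref{eq:secant} are deterministic, so $\E D_t=0$.
\end{proof}

Sum the bound of Lemma~\ref{lem:slow} against the weights. By \eqref{eq:clock}, each of the $n$ values of $u$ contributes $O(m)$, so
\[
|\E_1\hat\Delta-\E_0\hat\Delta|\le C\varsigma(m+hnm).
\]
Choose $m_0\le1/4$ with $2Cm_0\le(z_2-z_1)/2$, and take $h=m_0/(2nm)\le m_0$. If $m\le m_0$, the mean of $\hat\Delta$ moves by at most half of the amount $(z_2-z_1)\varsigma$ by which $\Delta$ moves. One of the two biases is thus at least $(z_2-z_1)\varsigma/4\gtrsim(nm)^{-\alpha}$ in absolute value.\qed

\subsection{Test inputs for the variance}

Call an input in $\cP$ \emph{regular} if it has two properties. Its innovation density is smooth, positive, and equal to the standard normal density $\varphi$ outside a compact set. Its transfer function $\hat c(\lambda):=\sum_jc_je^{\mathrm ij\lambda}$ satisfies $|\hat c(\lambda)|^2\gtrsim|\lambda|^{\alpha-1}$ for $0<|\lambda|\le\pi$. Only finitely many fixed regular inputs will be used.

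The next lemma is a Cram\'er--Rao bound in the form of \citet{Cac82}.

\begin{lemma}[Response to a level shift]\label{lem:CR}
For a regular input, a continuous piecewise affine $F=F(X_1,\dots,X_n)$, and $0\le s<n$,
\[
\Bigl(\sum_{r=s+1}^n\E\partial_rF\Bigr)^2\lesssim(n-s)^\alpha\Var F .
\]
\end{lemma}

\begin{proof}
Put $v_r:=\E\partial_rF$, and let $p$ be the innovation density. The scores $-p'(\varepsilon_j)/p(\varepsilon_j)$ are i.i.d.\ and centered, with finite variance. By integration by parts, the covariance of the $j$th score with $F$ is $\sum_rc_{r-j}v_r$, where $c_l=0$ for $l<0$. Bessel's inequality and Parseval's identity give
\[
\Var F\gtrsim\sum_j\Bigl(\sum_rc_{r-j}v_r\Bigr)^2\gtrsim\int_{-\pi}^\pi|\hat v(\lambda)|^2|\lambda|^{\alpha-1}\,d\lambda .
\]
The Fourier transform of the indicator of $\{s+1,\dots,n\}$ has modulus at most $\min(n-s,\pi/|\lambda|)$. The integral of its square against $|\lambda|^{1-\alpha}$ is $O((n-s)^\alpha)$. The Cauchy--Schwarz inequality completes the proof.
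\end{proof}

\begin{lemma}[Moving one curvature]\label{lem:laws}
Let $\{i,j\}=\{1,2\}$ with $\tau_j\ne1/2$, and let $k\ge1$. There are $k+1$ regular inputs with the same $A_i$ and pairwise distinct $A_j$.
\end{lemma}

\begin{proof}
For $l=1,2$, choose smooth functions $\psi_l$ supported in disjoint compact neighborhoods of $z_l$, with $\int\psi_l=0$, $\psi_l(z_l)=0$ and $\psi_l'(z_l)=1$. For $x\in[-\epsilon,\epsilon]^2$ with $\epsilon$ small,
\[
p_x:=\varphi+x_1\psi_1''+x_2\psi_2''
\]
is a positive density with mean zero and variance one. Two integrations by parts show that its expectiles are still $z_1$ and $z_2$. Its distribution function at $z_l$ exceeds the normal one by $x_l$.

Use innovations with density $p_x$ and the coefficients
\[
\sum_lc_ly^l=1-\eta+\eta(1-y)^{-d},\qquad d=1-\beta,\quad0\le\eta\le\epsilon .
\]
For small $\epsilon$ these inputs lie in $\cP$. The argument of $(1-e^{\mathrm i\lambda})^{-d}$ is at most $\pi d/2$ in modulus. Hence $\operatorname{Re}\hat c(\lambda)\ge\eta\cos(\pi d/2)|\lambda|^{-d}$, and the input is regular for $\eta>0$ because $2d=1-\alpha$.

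Under the quantile coupling of the innovations, $X_0$ is $L^2$-continuous in $(x,\eta)$. Expectiles are $L^1$-Lipschitz and the marginal densities are uniformly bounded, so the curvatures $A_l(x,\eta)$ are uniformly continuous. At $\eta=0$,
\[
A_l(x,0)=A_l(0,0)+(1-2\tau_l)x_l .
\]
Fix $k+1$ distinct values of $x_j$, and take $\eta>0$ small. The corresponding values of $A_j$ are then distinct, however $x_i$ is chosen in each case. If $\tau_i\ne1/2$, the intermediate value theorem gives in each case an $x_i$ with $A_i(x,\eta)=A_i(0,0)$. If $\tau_i=1/2$, then $A_i=1/2$ always.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:variance}}\label{app:variance}

A general schedule may contain large steps, and the weights may charge early iterates. To measure both effects, put
\[
W_s:=\sum_{t\ge s}w_te^{-\Gamma_{s,t}/\ut},
\]
and let $\kappa$ be the largest of $W_0,\gamma_1W_1,\dots,\gamma_nW_n$ over the nonlinear runs. By \eqref{eq:clock}, $\kappa\lesssim m$. Runs start at $0$ unless stated otherwise.

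\paragraph{Step 1: Large steps and early weights are costly.}
We show that
\begin{equation}\label{eq:kappa}
\Rn\gtrsim\kappa^5/m^3 .
\end{equation}
Let run $j$ attain $\kappa$, and let $i$ be the other run. Take $X$ i.i.d.\ $\N(0,1)$. If $\kappa=W_0$, moving $\theta_0^{(j)}$ from $0$ to $1$ raises $\bar\theta^{(j)}$ by at least $W_0$ on every path, by \eqref{eq:products} and \eqref{eq:secant}. Then $\Rn\ge\kappa^2/4$, which suffices.

Suppose instead that $\kappa=\gamma_s^{(j)}W_s$. For each run, let $V(y):=\sum_{t\ge s}w_t\E\theta_t$ and $\dot V(y):=\sum_{t\ge s}w_t\E K_{s,t}$, where the run is restarted from $\theta_s=y$. Then $\dot V\ge W_s$. Lemma~\ref{lem:perturb} with $Z=0$, applied from time $s$, gives for a nonlinear run
\[
|V(y+z)-V(y)-\dot V(y)z|\lesssim z^2\sum_{t\ge s}w_t\Gamma_{s,t}e^{-\ut\Gamma_{s,t}}\lesssim mz^2 .
\]
At level $1/2$ the left side is zero.

Condition on $\F_{s-1}$, and write $X_s=\theta_{s-1}^{(j)}+x$ and $u:=\theta_{s-1}^{(i)}-\theta_{s-1}^{(j)}$. Both iterates at time $s$ are $1$-Lipschitz in $x$. Expanding each $V$ at the value of its iterate for $x=0$ gives
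\begin{equation}\label{eq:conditional}
\E[\bar\theta^{(j)}-\bar\theta^{(i)}\mid\F_s]=p_0-p_1g_j(-x)+p_2g_i(u-x)+O(mx^2),
\end{equation}
where $p_0,p_1,p_2$ are $\F_{s-1}$-measurable and $p_1\ge\kappa$.

The two score terms cannot cancel, in the sense that
\[
c_*:=\inf_{p,p',u\in\R}\int_{-1}^1\bigl(g_j(-x)-p'g_i(u-x)-p\bigr)^2dx>0 .
\]
To see this, note that it is enough to consider $|u|\le1$, since $g_i(u-x)$ is affine on $[-1,1]$ when $|u|\ge1$. The functions $1$ and $g_i(u-\cdot)$ are linearly independent, so the distance from $g_j(-\cdot)$ to their span is continuous in $u$. If it vanished, the kink of $g_j$ would force $u=0$. Comparing slopes would then give $\tau_j=p'\tau_i$ and $1-\tau_j=p'(1-\tau_i)$, hence $\tau_i=\tau_j$. Compactness gives $c_*>0$.

The scores are positively homogeneous. Therefore the $L^2[-b,b]$ distance from \eqref{eq:conditional} to the constants is at least $\sqrt{c_*}\,\kappa b^{3/2}-Cmb^{5/2}$. Take $b=c\kappa/m\le1$ with $c$ small, so that this is at least a constant times $\kappa b^{3/2}$. By Lemma~\ref{lem:local}, $|\theta_{s-1}^{(j)}|\le C$ with probability at least $1/2$. On that event the conditional density of $x$ is bounded below on $[-1,1]$, so the conditional variance of \eqref{eq:conditional} is at least a constant times $\kappa^2b^3$. This proves \eqref{eq:kappa}.

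\paragraph{Step 2: Otherwise the tangent products are exponential.}
For every $\epsilon>0$ there is $\delta>0$ such that, if $\kappa\le\delta m$, each nonlinear run satisfies
\begin{equation}\label{eq:exponential}
\sum_{t>s}w_t\E|K_{s,t}-e^{-A\Gamma_{s,t}}|\le\epsilon m
\end{equation}
for all $s$ and all inputs in $\cP$.

Fix $T\ge1$ and $\eta\in(0,1)$. By \eqref{eq:clock}, the times with $\Gamma_{s,t}>T$ contribute $O(me^{-\ut T})$. Call a remaining time $t$ \emph{bad} if $\Gamma_t<2T$, or if some $r\le t$ has $\Gamma_{r,t}<2T$ and $\gamma_r>\eta$. Times of the first kind have total weight at most $e^{2T/\ut}\kappa$. Any index $r$ in the second condition has $\Gamma_r\in[\Gamma_s-2T,\Gamma_s+T]$, so there are at most $(3T+1)/\eta$ of them. Each accounts for weight at most $e^{2T/\ut}W_r\le e^{2T/\ut}\kappa/\eta$. The bad times thus contribute at most $C(T,\eta)\kappa$.

If $t$ is not bad, let $r_0$ be the largest index with $\Gamma_{r_0,t}\ge2T$. All steps in $(r_0,t]$ are at most $\eta$, and $\Gamma_{r_0,s}\ge T$. Lemma~\ref{lem:local} gives $\E|e_{r-1}|\lesssim e^{-\ut T}+\eta^{\alpha/2}$ for $s<r\le t$. By Lemma~\ref{lem:tangent} and \eqref{eq:clock}, these times contribute $O(m(e^{-\ut T}+\eta^{\alpha/2}))$. Choosing $T$ large, $\eta$ small, and then $\delta$ small proves \eqref{eq:exponential}.

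\paragraph{Step 3: The lag depends on the curvature.}
Now let run $j$ attain $m$, on the clock interval $[x,x+1]$. Take the two inputs of Lemma~\ref{lem:laws} with $k=1$, and call their level-$j$ curvatures $A<A'$. Apply Step~2 with $\epsilon:=(A'-A)e^{-3}/2$, and decrease $\delta$ so that $\delta<e^{-2/\ut}$. If $\kappa>\delta m$, then \eqref{eq:kappa} gives $\Rn\gtrsim m^2$, and both claims follow because $nm\ge1/2$.

Assume $\kappa\le\delta m$. Then $x\ge1$, since otherwise $W_0\ge e^{-2/\ut}m$. Let $s$ be the largest index with $\Gamma_s\le x-1$. Every $t$ with $\Gamma_t\in[x,x+1]$ has $1\le\Gamma_{s,t}\le3$. Since $e^{-Ay}-e^{-A'y}\ge(A'-A)ye^{-y}$ for $y\ge0$,
\begin{equation}\label{eq:gap}
\sum_{t>s}w_t\bigl(e^{-A\Gamma_{s,t}}-e^{-A'\Gamma_{s,t}}\bigr)\ge3e^{-3}(A'-A)m=6\epsilon m .
\end{equation}
By \eqref{eq:derivative}, each run satisfies
\begin{equation}\label{eq:response}
\sum_{r>s}\E\partial_r\bar\theta=\sum_{t>s}w_t(1-\E K_{s,t}).
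\end{equation}
For run $j$, the values of \eqref{eq:response} under the two inputs differ by at least $4\epsilon m$, by \eqref{eq:exponential} and \eqref{eq:gap}. For the other run they differ by at most $2\epsilon m$. This follows from \eqref{eq:exponential} if that run is nonlinear, and at level $1/2$ its products are deterministic. Under one of the inputs we therefore have $|\sum_{r>s}\E\partial_r\hat\Delta|\ge\epsilon m$. Lemma~\ref{lem:CR} yields
\begin{equation}\label{eq:lag}
\Rn\gtrsim m^2(n-s)^{-\alpha}\ge m^2n^{-\alpha}.
\end{equation}

\paragraph{Step 4: Monotone procedures.}
Shifting an interval of indices so that it ends at $n$ cannot increase its clock length or decrease its weight. We may thus take $x=\Gamma_n-1$ in Step~3. Then $\Gamma_{s,n}\le3$, and since the weights are nondecreasing,
\[
\frac{n-s}{n+1}\le\sum_{t>s}w_t\le3m .
\]
The first inequality in \eqref{eq:lag} now gives $\Rn\gtrsim m^2(nm)^{-\alpha}$.\qed

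\section{Proofs of the Upper Bounds}\label{app:upper}

For a constant rate $\gamma\in(0,1]$, Proposition~2.1 of \citet{LZW26} provides a unique stationary causal $L^4$ solution $\theta_t^\circ$ of \eqref{eq:sgd}, with $\|\theta_t-\theta_t^\circ\|_4\le(1-\gamma\ut)^t\|\theta_0-\theta_0^\circ\|_4$. Write $e_t^\circ:=\theta_t^\circ-\theta^*$. Letting $r\to-\infty$ in Lemma~\ref{lem:local}, we obtain
\begin{equation}\label{eq:stationary}
\|e_t^\circ\|_4\lesssim\gamma^{\alpha/2},\qquad\|e_t-e_t^\circ\|_4\lesssim e^{-\ut\gamma t}.
\end{equation}
For $\gamma\ge(\log n)^2/n$ and $t\ge n/4$, the second bound is smaller than every power of $n$. We may therefore work with $e^\circ$. It satisfies
\begin{equation}\label{eq:expansion}
e_{t+1}^\circ=e_t^\circ-\gamma\bigl(\xi_{t+1}+Ae_t^\circ+\zeta_{t+1}e_t^\circ+R_{t+1}\bigr),
\end{equation}
where $|R_{t+1}|\le|e_t^\circ|$ and $\E[|R_{t+1}|\mid\F_t]\lesssim|e_t^\circ|^2$ by \eqref{eq:kink}. For a finitely supported sequence $v$, define
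\[
S(v):=\sum_tv_te_t^\circ,\qquad N(v):=-\frac1A\sum_tv_t\xi_{t+1},\qquad(\nabla v)_t:=v_t-v_{t-1}.
\]
Note that $N(v)$ does not depend on $\gamma$.

\begin{lemma}[Second-order expansion]\label{lem:expansion}
We have $|\E e_0^\circ|\lesssim\gamma^\alpha$. If $n\gamma\ge1$ and $v$ is supported in $[0,2n]$, then
\[
\bigl\|S(v)-N(v)-(A\gamma)^{-1}S(\nabla v)\bigr\|_2\lesssim n|v|_\infty(\gamma^\alpha+n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Summing \eqref{eq:expansion} against $v$ shows that the variable in the norm is $-A^{-1}\sum_tv_t(\zeta_{t+1}e_t^\circ+R_{t+1})$. Normalize $|v|_\infty=1$.

\textbf{Term 1: the remainder.}
The conditional means of the $R_{t+1}$ contribute $O(n\gamma^\alpha)$ in $L^2$ by \eqref{eq:stationary}. The martingale differences contribute $O(\sqrt n)$.

\textbf{Term 2: the product.}
We use the dyadic argument for Young integrals \citep{Young36}. Let $L\in[1/\gamma,2/\gamma)$ be a power of two. For $l\le L$, the recursion and Lemma~\ref{lem:sums} give
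\[
\|e_{p+l}^\circ-e_p^\circ\|_4\lesssim\gamma l^{1-\alpha/2}+\gamma l\gamma^{\alpha/2}\lesssim\gamma l^{1-\alpha/2},\qquad\Bigl\|\sum_{t=p}^{p+l-1}v_t\zeta_{t+1}\Bigr\|_4\lesssim l^{1-\alpha/2}.
\]
Put $\Psi(l):=\sup_p\|\sum_{t=p}^{p+l-1}v_t\zeta_{t+1}(e_t^\circ-e_p^\circ)\|_2$. Then $\Psi(1)=0$, and halving an interval gives $\Psi(2l)\le2\Psi(l)+C\gamma l^{2-\alpha}$. Since $\alpha<1$, it follows that $\Psi(L)\lesssim\gamma L^{2-\alpha}\lesssim L\gamma^\alpha$. Also $\|e_p^\circ\sum_{t=p}^{p+L-1}v_t\zeta_{t+1}\|_2\lesssim L\gamma^\alpha$. Each block of length $L$ thus contributes $O(L\gamma^\alpha)$, and there are $O(n/L)$ blocks.

Finally, taking $v=1$ on one block gives $|\E\zeta_1e_0^\circ|\lesssim\gamma^\alpha$. Expectations in \eqref{eq:expansion} give
\begin{equation}\label{eq:mean}
A\E e_0^\circ=-\E\zeta_1e_0^\circ-\E R_1=O(\gamma^\alpha).\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper} and of the upper bound in Theorem~\ref{thm:multi}]
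For flat or tapered weights, Lemma~\ref{lem:sums}(ii) gives
\begin{equation}\label{eq:common}
\Bigl\|N(w)-\sum_tw_tX_{t+1}\Bigr\|_2^2\lesssim n^{-\min(1,\rho)}
\end{equation}
at each level. The sum $\sum_tw_tX_{t+1}$ cancels in the contrast, so it remains to compare the error at each level with $N(w)$.

For flat weights, $\|S(\nabla w)\|_2\le|\nabla w|_1\|e_0^\circ\|_2\lesssim\gamma^{\alpha/2}/n$. Lemma~\ref{lem:expansion} gives the claim.

For tapered weights, $|\nabla^lw|_\infty\lesssim n^{-1-l}$ for each fixed $l$. Hence $\|N(\nabla^kw)\|_2\lesssim n^{-k-\alpha/2}$ and
\[
\gamma^{-1}\|S(\nabla^{k+1}w)\|_2\lesssim n^{-k-1}\gamma^{\alpha/2-1}\le n^{-k-\alpha/2}.
\]
Applying Lemma~\ref{lem:expansion} to $w,\nabla w,\dots,\nabla^kw$ in turn gives
\[
\Bigl\|S(w)-\sum_{l=0}^{k-1}(A\gamma)^{-l}N(\nabla^lw)\Bigr\|_2\lesssim n^{-\alpha/2}(n\gamma)^{-k}+\gamma^\alpha+n^{-1/2}.
\]
The case $k=1$ completes the proof of Proposition~\ref{prop:upper}.

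For general $k$, use this bound with the rates $\gamma/q$. The sum $\sum_{q=1}^k(-1)^{q-1}\binom kqq^l$ equals $1$ for $l=0$ and $0$ for $1\le l<k$. Only $N(w)$ therefore survives in the combination. With $\gamma=n^{-\rho_k/(2\alpha)}$, both $n^{-\alpha}(n\gamma)^{-2k}$ and $\gamma^{2\alpha}$ equal $n^{-\rho_k}$. Conclude by \eqref{eq:common} with $\rho=\rho_k$.
\end{proof}

\section{Proof of the Lower Bound in Theorem~\ref{thm:multi}}\label{app:multi}

By Proposition~\ref{prop:batch}, it suffices to show that $\Rn\gtrsim n^{-\rho_k}$. Put $h_0:=n^{-\rho_k/(2\alpha)}$, so that $nh_0=n^{\alpha/(2k+2\alpha)}$. We may assume $\Rn\le n^{-\rho_k}=h_0^{2\alpha}$. All runs start at $0$. Let $Q$ be a large constant. Implied constants do not depend on $Q$ until it is fixed in Step~3.

\paragraph{Step 1: Slow runs carry net weight.}
Consider $h=Q^{2l}h_0$ for $l=1,\dots,2k+1$. The intervals $(h/Q,hQ)$ are disjoint, so for one such $h$ the interval contains none of the $2k$ rates. Call a run \emph{slow} if its rate is at most $h/Q$, and \emph{fast} otherwise. Let $\nu_i$ be the sum of all weights on slow runs at level $i$.

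Use the inputs of Lemma~\ref{lem:slow} with this $h$, and let $t\ge n/2$. For a fast run, that lemma gives $|\E_1\theta_t-\E_0\theta_t|\lesssim\varsigma/Q$. A slow run at level $i$ has bias $O((h/Q)^\alpha)$ under both inputs, by Lemma~\ref{lem:expansion} and \eqref{eq:stationary}. Thus it has $\E_1\theta_t-\E_0\theta_t=z_i\varsigma+O(\varsigma Q^{-\alpha})$. The bias of $\hat\Delta$ under either input is at most $h_0^\alpha\lesssim\varsigma Q^{-\alpha}$ in absolute value. Consequently
\[
z_2\nu_2-z_1\nu_1=z_2-z_1+O(Q^{-\alpha}).
\]
For large $Q$, some level $j$ therefore has $z_j\ne0$ and
\[
|\nu_j|\ge\nu_*:=\frac{z_2-z_1}{2(|z_1|+|z_2|)} .
\]
Let $i$ be the other level. Since $\tau_j\ne1/2$, we can take the $k+1$ inputs of Lemma~\ref{lem:laws}.

\paragraph{Step 2: Response to an exponential trend.}
Put $\omega:=1/(Qn)$ and $\phi_r:=(1+\omega)^r$. On $1\le r\le n+1$ this sequence is increasing and equal to $1+O(1/Q)$. Summation by parts and Lemma~\ref{lem:CR} give, for each of the $k+1$ inputs,
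\begin{equation}\label{eq:trend}
\Bigl|\sum_{r=1}^n\phi_r\E\partial_r\hat\Delta\Bigr|\lesssim n^{\alpha/2}\sqrt{\Rn}.
\end{equation}
For a run with rate $\gamma$ and $t\ge n/2$, identity \eqref{eq:derivative} gives
\[
\sum_{r=1}^t\phi_r\partial_r\theta_t=\phi_t-\phi_1K_{0,t}-\omega\sum_{s=1}^{t-1}\phi_sK_{s,t}.
\]
The terms with $s<n/4$, including the one with $K_{0,t}$, are smaller than every power of $n$. For $s\ge n/4$, Lemma~\ref{lem:tangent} and \eqref{eq:stationary} allow us to replace $\E K_{s,t}$ by $(1-\gamma A)^{t-s}$, at a total cost $O(\omega\gamma^{\alpha/2-1})=O(n^{-\alpha/2})$. Extending the resulting geometric series to $s=-\infty$ has a negligible cost, and summing it yields
\[
\sum_{r=1}^t\phi_r\E\partial_r\theta_t=\phi_{t+1}\frac A{A+\omega/\gamma}+O(n^{-\alpha/2}).
\]
For $l=1,2$, define the rational function
\[
H_l(x):=\sum_{q=1}^k\frac x{x+p_{l,q}}\sum_tw_t^{(l,q)}\phi_{t+1},\qquad p_{l,q}:=\frac\omega{\gamma^{(l,q)}}\le\frac1Q .
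\]
It does not depend on the input. By \eqref{eq:trend}, each of the $k+1$ inputs satisfies
\[
|H_j(A_j)-H_i(A_i)|\lesssim\epsilon_n:=n^{\alpha/2}\sqrt{\Rn}+n^{-\alpha/2}.
\]

\paragraph{Step 3: A rational function of degree $k$ cannot be too flat.}
The number $H_*:=H_i(A_i)$ is the same for all these inputs. The function
\[
(H_j(x)-H_*)\prod_{q=1}^k(x+p_{j,q})
\]
is a polynomial of degree at most $k$, and it is $O(\epsilon_n)$ at $k+1$ fixed points. By Lagrange interpolation it is $O(\epsilon_n)$ on $[0,1]$. Hence
\[
|H_j(x)-H_*|\lesssim\epsilon_nx^{-k},\qquad0<x\le1 .
\]
Put $x_*:=\omega/h\le1$. The factor $x_*/(x_*+p_{j,q})$ is at most $1/Q$ for a slow run and at least $1-1/Q$ for a fast run. At $x=1$, every factor is at least $1-1/Q$. Therefore
\[
H_j(1)-H_j(x_*)=\nu_j+O(1/Q).
\]
Fix $Q$ so large that Step~1 applies and the last error is at most $\nu_*/2$. Then
\[
\epsilon_n\gtrsim x_*^k\gtrsim(nh_0)^{-k}=n^{-\alpha k/(2k+2\alpha)}.
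\]
The term $n^{-\alpha/2}$ in $\epsilon_n$ is of smaller order than the right side. Thus $\Rn\gtrsim n^{-\alpha-\alpha k/(k+\alpha)}=n^{-\rho_k}$.\qed

\section{Proofs for the Fixed Gaussian Input}\label{app:fixed}

\subsection{Proof of Proposition~\ref{prop:stationary-bias}}

Write $e_t$ for $e_t^\circ$, and put $V:=\E e_0^2$ and $b:=(1-2\tau)f(\theta^*)$. Theorem~4.1 of \citet{LZW26} shows that, for this input, $\gamma^{-\alpha/2}(\theta_n-\theta^*)$ has a nondegenerate normal limit when $\gamma\downarrow0$ and $(1-\gamma\ut)^n=o(\gamma^{\alpha/2})$. Together with \eqref{eq:stationary} and Fatou's lemma, this gives $V\asymp\gamma^\alpha$. We evaluate the two terms in \eqref{eq:mean}.

\paragraph{Step 1: Decoupling.}
If $Y$ is bounded, $\F_1$-measurable and free of $\gamma$, then
\begin{equation}\label{eq:decouple}
\E[Ye_0^2]=V\,\E Y+o(\gamma^\alpha).
\end{equation}
Indeed, for fixed $l$, replacing $e_0$ by $e_{-l}$ costs $O(l\gamma)$. The covariance of $Y$ and $e_{-l}^2$ is at most $C\gamma^\alpha\|\E[Y\mid\F_{-l}]-\E Y\|_2$ in absolute value, and this norm tends to zero as $l\to\infty$.

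\paragraph{Step 2: The curvature term.}
The conditional density $f_1$ of $X_1$ given $\F_0$ is bounded and Lipschitz, uniformly, and $\E f_1(\theta^*)=f(\theta^*)$. From $R_1=\int_0^{e_0}(g'(u-U_1)-g'(-U_1))\,du$ we get
\[
\E[R_1\mid\F_0]=\tfrac12(1-2\tau)f_1(\theta^*)e_0^2+O(|e_0|^3).
\]
By \eqref{eq:decouple}, $\E R_1=bV/2+o(\gamma^\alpha)$.

\paragraph{Step 3: The interaction term.}
The identity $\E e_1^2=\E e_0^2$ gives $\E[e_0g(e_0-U_1)]=O(\gamma)$. Expand $g$ as in \eqref{eq:expansion}. We have $\E[\zeta_1e_0^2]=o(\gamma^\alpha)$ by \eqref{eq:decouple}, and $\E|e_0R_1|\lesssim\gamma^{3\alpha/2}$. Hence
\[
\E\xi_1e_0=-AV+o(\gamma^\alpha).
\]
Because the Gaussian density is Lipschitz, the proof of Lemma~\ref{lem:sums}(ii) also applies to $G_l(y):=\E g'(\theta^*-y-(X_l-T_l))-A+by$. It gives the same projection bound for $\zeta_l+bX_l$. So the centered sequence $\upsilon_l:=\zeta_l-(b/A)\xi_l$ has $\|P_0\upsilon_l\|_2\lesssim(1+l)^{-1/2-\alpha}$. Contraction and the coupling bound give
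\[
\|P_0e_l\|_2\lesssim\gamma\sum_{r=0}^l(1-\gamma\ut)^{l-r}(1+r)^{-\beta}\lesssim\min\{1,\gamma(1+l)\}(1+l)^{-\beta}.
\]
Choose $a$ with $\alpha<a<\min(1,3\alpha/2)$. By orthogonality of the projections,
\[
|\E\upsilon_1e_0|\le\sum_{l\ge0}\|P_0\upsilon_{l+1}\|_2\|P_0e_l\|_2\lesssim\gamma^a\sum_{l\ge1}l^{a-1-3\alpha/2}=o(\gamma^\alpha).
\]
Thus $\E\zeta_1e_0=-bV+o(\gamma^\alpha)$, and \eqref{eq:mean} becomes $A\E e_0=bV/2+o(\gamma^\alpha)$.\qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

\textbf{Term 1: the bias.}
On the support of the weights, \eqref{eq:stationary} gives $\E e_t=\E e_0^\circ+O(\gamma)$. The leading bias in Proposition~\ref{prop:stationary-bias} is nonnegative at level $\tau_1$ and nonpositive at level $\tau_2$. At least one of the two has order $\gamma^\alpha$. For small $\gamma_0$ it follows that $|\E\hat\Delta-\Delta|\gtrsim\gamma^\alpha$.

\textbf{Term 2: the variance.}
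The input is regular. With $\Phi$ the standard normal distribution function,
\[
A_i=\tfrac12-2(\tau_i-\tfrac12)(\Phi(z_i)-\tfrac12).
\]
This is strictly decreasing in $|\tau_i-1/2|$, so $A_1\ne A_2$. The support condition forces $n\gamma\ge1$ for small $\gamma_0$, and then $m\ge1/(n\gamma+1)\gtrsim1/(n\gamma)$. By \eqref{eq:clock} and the support condition, the quantity $\kappa$ of Appendix~\ref{app:variance} satisfies $\kappa\lesssim\gamma m$.

The two runs have the same schedule and weights, and Step~2 of Appendix~\ref{app:variance} does not use $\tau\ne1/2$. For small $\gamma_0$, both runs therefore satisfy \eqref{eq:exponential} with $\epsilon=|A_1-A_2|e^{-3}/2$. Choose $s$ as in Step~3 there, and apply \eqref{eq:gap} with $\{A,A'\}=\{A_1,A_2\}$. By \eqref{eq:response}, $|\sum_{r>s}\E\partial_r\hat\Delta|\ge4\epsilon m$. Lemma~\ref{lem:CR} gives
\[
\Var\hat\Delta\gtrsim(n\gamma)^{-2}(n-s)^{-\alpha}.
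\]
In general $n-s\le n$. For nondecreasing weights, Step~4 gives $\Gamma_{s,n}\le3$, that is, $n-s\le3/\gamma$. Adding the squared bias proves both claims.\qed

\end{document}
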